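# A short proof of the exactness of Dai's rejection sampler without using Langevin diffusions

Claude

*Autonomous unpublished manuscript*

**Summary.** Dai's rejection sampler draws from a density $f\propto g_1g_2$ on $\mathbf R^q$ by joining a draw from $g_1$ to a draw from $g_2$ with a Brownian bridge. The existing proofs of its exactness rely on an auxiliary Langevin diffusion, its invariant distribution and Girsanov's theorem. We give a short proof which needs none of these. Read backwards, the bridge test is an expectation over an ordinary Brownian motion, and one application of Itô's formula evaluates it. We assume only that $g_1$ is positive and twice continuously differentiable, with $\Delta g_1/g_1$ bounded below; Dai's additional martingale condition follows from these assumptions. The proof gives the acceptance probability in closed form and extends to any number of factors. It also covers the variant with re-weighted layers, provided that a missing normalising factor is restored.

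**Keywords:** Brownian bridge; Exact Monte Carlo simulation; Feynman–Kac formula; Monte Carlo fusion; Rejection sampling.

## 1. Introduction

A posterior density can often be written as a product of densities, each of which is easy to sample. Dai (2017) showed how draws from the factors can be turned into an exact draw from the product.† His method uses the exact simulation techniques of Beskos et al. (2006, 2008), and it was later developed into Monte Carlo fusion (Dai et al., 2019; Chan et al., 2023). The main result of his paper is that the output of his Algorithm 1 has exactly the target distribution. We give a simpler proof of this result.

†References to Dai's sections, equations and algorithms are to the manuscript version, whose title is given in the reference list. We have not compared it with the journal version.

### 1.1. Motivation: the existing proofs

Dai's proof introduces the Langevin diffusion with drift $\nabla\log g_1$, whose invariant density is proportional to $g_1^2$. It biases this diffusion at one end, biases a Brownian motion at both ends, and links the four resulting path measures by three Radon–Nikodym derivatives. One of these comes from Girsanov's theorem, under a martingale condition which is assumed.

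The shortest published argument known to us is that of Dai et al. (2019, Propositions 1 and 2). It quotes the invariance of $g_1^2$ for the same diffusion, and the formula of Dacunha-Castelle and Florens-Zmirou (1986) for its transition density. Chan et al. (2023) argue in the same way, and Pagani et al. (2026) still refer to this argument. It is brief because the two quoted results do the work.

The algorithm itself uses only Brownian bridges. This suggests that the diffusion can be removed from the proof.

### 1.2. The new idea and the structure of the paper

Our idea is to fix the proposal $y$ and compute the probability that it is accepted. Seen from $y$, the Gaussian acceptance factor and the Brownian bridge together make up a Brownian motion started at $y$. The acceptance probability is then a constant times the mean of a bounded martingale whose initial value is $g_1(y)$.

The ingredients are not new. The martingale is the usual one from the Feynman–Kac formula (Karatzas and Shreve, 1991, Section 4.4). Brownian motion killed at rate $\Delta g/(2g)$, up to an additive constant, is the basis of quasi-stationary Monte Carlo (Pollock et al., 2020). The identity in our Lemma 2.1 is closest to Lemma 3 of Wang et al. (2019), where it is obtained for smooth, square-integrable densities using self-adjoint operators. To bound the martingale we add one variable, which is a standard device in the study of Laplace eigenfunctions. Our contribution is to combine these into a direct proof for the sampler.

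The whole proof is in Sections 2.2 and 2.3. Section 3 gives its consequences for the acceptance probability and for layered bridges. Section 4 treats several factors, and Section 5 gives a discussion.

## 2. Methodology

### 2.1. Preliminaries

Let $g_1$ and $g_2$ be probability densities on $\mathbf R^q$, and fix $T>0$. Nothing more is required of $g_2$. The density $g=g_1$ is assumed to satisfy Dai's first two conditions, in which $\alpha=\nabla\log g$.

**Condition 2.1.** *The density $g$ is positive and $\alpha$ is continuously differentiable. Equivalently, $g$ is positive and $C^2$.*

**Condition 2.2.** *There is a real number $l$ such that $\phi:=V-l\ge0$, where*
$$
V=\frac12\left(\|\alpha\|^2+\operatorname{div}\alpha\right)=\frac{\Delta g}{2g}.
$$

For a point $y\in\mathbf R^q$, the *test of $y$ against $g$* consists of three steps.

> (a) Draw $x$ from $g$.
>
> (b) Continue with probability $\exp\{-\|x-y\|^2/(2T)\}$, and otherwise fail.
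>
> (c) Draw a Brownian bridge $\omega$ on $[0,T]$ from $x$ to $y$. Pass with probability $\exp\{-\int_0^T\phi(\omega_t)\,dt\}$, and otherwise fail.

In these terms, Dai's sampler is the following.

> **Algorithm 1.** Draw $y$ from $g_2$ and test it against $g_1$. If it passes, output $y$. Otherwise start a new, independent round.

We use three textbook facts.

- **(F1)** If $u$ is $C^2$ on $\mathbf R^n$ and $\Delta u\ge0$, then $u(z)$ is at most the average of $u$ over any ball centred at $z$ (Gilbarg and Trudinger, 2001, Theorem 2.1).
- **(F2)** For a $C^2$ function $g$ and a Brownian motion $B$, Itô's formula reads $dg(B_t)=\nabla g(B_t)\cdot dB_t+\frac12\Delta g(B_t)\,dt$. The stochastic integral of a continuous adapted process is a local martingale, and a bounded local martingale is a martingale (Karatzas and Shreve, 1991, Chapters 1 and 3).
- **(F3)** The bridge from $x$ to $y$ is Brownian motion started at $x$ and conditioned to be at $y$ at time $T$. It equals $(1-t/T)x+(t/T)y+b_t$, where $b$ has independent centred Gaussian coordinates with covariance $s\wedge t-st/T$. This covariance is unchanged when time is reversed on $[0,T]$, so the reversed bridge is the bridge from $y$ to $x$.

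We write $\mathbb W^{x,y}$ for the law of the bridge from $x$ to $y$, and $E^{x,y}$ for its expectation.

### 2.2. The probability of passing the test

**Lemma 2.1.** *Let the probability density $g$ satisfy Conditions 2.1 and 2.2, and let $B$ be a Brownian motion started at $y$. Then*
$$
E\left[g(B_T)\,e^{-\int_0^T\phi(B_t)\,dt}\right]=e^{lT}g(y).\tag{1}
$$

PROOF. We first show that $g$ is bounded. Put $k=\sqrt{2|l|}$ and $u(x,s)=g(x)e^{ks}$ on $\mathbf R^{q+1}$. Then $\Delta u=(2V+k^2)u\ge0$. The unit ball centred at $(x,0)$ lies in $\mathbf R^q\times[-1,1]$. Writing $v$ for its volume, (F1) gives
$$
g(x)=u(x,0)\le\frac1v\int_{-1}^1\int_{\mathbf R^q}g(z)e^{ks}\,dz\,ds\le\frac{2e^k}{v}.
$$

Now let $M_t=g(B_t)\,e^{-\int_0^tV(B_s)\,ds}$. By Itô's formula,
$$
dM_t=e^{-\int_0^tV(B_s)\,ds}\left\{\nabla g(B_t)\cdot dB_t+\left(\tfrac12\Delta g-Vg\right)(B_t)\,dt\right\}.
$$
The $dt$ term vanishes by the definition of $V$, so $M$ is a local martingale. On $[0,T]$ we have $0\le M_t\le e^{|l|T}\sup g$, so $M$ is a martingale there. Hence $E[M_T]=g(y)$, which is (1) because $V=\phi+l$. □

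**Lemma 2.2.** *Under the same conditions, every $y\in\mathbf R^q$ passes the test against $g$ with probability $c\,g(y)$, where*
$$
c=(2\pi T)^{q/2}e^{lT}.
$$

PROOF. By steps (a)–(c), the probability of passing is
$$
\int g(x)\,e^{-\|x-y\|^2/(2T)}\,E^{x,y}\left[e^{-\int_0^T\phi(\omega_t)\,dt}\right]dx.\tag{2}
$$
Reversing a path does not change $\int_0^T\phi(\omega_t)\,dt$, so by (F3) we may replace $E^{x,y}$ by $E^{y,x}$. Let $B$ be a Brownian motion started at $y$. Then $E^{y,x}$ is the expectation for $B$ given $B_T=x$, and the Gaussian factor is $(2\pi T)^{q/2}$ times the density of $B_T$ at $x$. Therefore (2) equals $(2\pi T)^{q/2}$ times the left-hand side of (1). □

### 2.3. Exactness of the sampler for $f\propto g_1g_2$

**Theorem 2.1.** *Let $g_1$ and $g_2$ be probability densities on $\mathbf R^q$, with $g_1$ satisfying Conditions 2.1 and 2.2, and let $T>0$. Then $Z=\int g_1g_2$ is positive and finite, and each round of Algorithm 1 succeeds with probability $cZ$. The algorithm stops almost surely, and its output has density $f=g_1g_2/Z$.*

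PROOF. By Lemma 2.2, for every Borel set $D$,
$$
P(\text{a round succeeds and }y\in D)=c\int_Dg_1(y)g_2(y)\,dy.
$$
Taking $D=\mathbf R^q$ gives $cZ\le1$, and $Z>0$ because $g_1>0$. The rounds are independent, so one of them succeeds almost surely. The output lies in $D$ with probability
$$
\sum_{n\ge0}(1-cZ)^n\,c\int_Dg_1g_2=\frac1Z\int_Dg_1g_2.\qquad\square
$$

**Remark 1.** Dai also assumes, as his Condition 2.3, that
$$
\exp\left\{\int_0^t\alpha(B_s)\cdot dB_s-\frac12\int_0^t\|\alpha(B_s)\|^2ds\right\}
$$
is a martingale for every starting point. Itô's formula for $\log g$ shows that this process is $M_t/M_0$, so his condition follows from the other two. A reader who is content to assume it can omit (F1) and the first paragraph of the proof of Lemma 2.1.

### 2.4. The advantage of the new proof and its relation to earlier proofs

Substituting the transition density formula into the statement that $g_1^2$ is invariant gives the identity of Lemma 2.2, for almost every $y$. Thus the two results quoted by Dai et al. (2019) contain the whole difficulty of the theorem.

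A complete proof along that route has four parts:

1. constructing the Langevin diffusion and excluding explosion;
2. proving that $g_1^2$ is invariant;
3. applying Girsanov's theorem, and removing the stochastic integral by Itô's formula;
4. conditioning on the end point to obtain the transition density.

The present proof keeps one use of Itô's formula and the conditioning of Brownian motion on its end point. The three-line bound on $g$ and the symmetry of the bridge replace everything else. No stochastic differential equation is solved, no measure is changed, and no operator theory is needed.

## 3. The acceptance probability and layered bridges

Throughout this section, $g_1$ satisfies Conditions 2.1 and 2.2.

### 3.1. The choice of $T$

Let $AP_1$ be the probability that a round survives step (b), and let $AP_2$ be the conditional probability that it then survives step (c). Dai studies the trade-off between them by simulation. Their product can be computed exactly.

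**Corollary 3.1.** *We have $l<0$ and*
$$
AP_1\cdot AP_2=(2\pi T)^{q/2}e^{lT}\int g_1g_2 .
$$
*For fixed $g_1$, $g_2$ and $l$, this is largest at $T=q/(2|l|)$.*

PROOF. The formula is part of Theorem 2.1. Its value is at most $1$ for every $T$, which forces $l<0$. Its logarithm has derivative $q/(2T)+l$, which changes from positive to negative at $T=q/(2|l|)$. □

The inequality $l<0$ also appears, under further assumptions, in Pagani et al. (2026, Remark 1). Note that this value of $T$ minimises the expected number of rounds. It need not minimise the running time, since step (c) is more expensive than step (b).

### 3.2. Layered bridges

Dai's Algorithm 2 carries out step (c) by the method of Beskos et al. (2008). The layer of the bridge supplies an upper bound $r$ for $\phi$ along the path. The test is passed if a unit-rate Poisson process on $[0,T]\times[0,r]$ has no point below the graph of $\phi(\omega_t)$. Given the path, this has probability $\exp\{-\int_0^T\phi(\omega_t)\,dt\}$, so Theorem 2.1 applies unchanged.

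His Algorithm 3 re-weights the layers as in Dai (2014), and needs more care. Given $(x,y)$, let the layers $\mathcal Q_1,\mathcal Q_2,\dots$ partition the paths. Let $l_i=l_i(x,y)\ge l$ be a lower bound for $V$ along the paths in $\mathcal Q_i$, and put
$$
\rho(x,y)=\sum_ie^{-T(l_i-l)}\,\mathbb W^{x,y}(\mathcal Q_i)\in(0,1].
$$
Step (c) is replaced by the following.

> (c′) Choose layer $i$ with probability $e^{-T(l_i-l)}\mathbb W^{x,y}(\mathcal Q_i)/\rho(x,y)$. Draw the bridge conditionally on $\mathcal Q_i$, and pass with probability $\exp\{-\int_0^T(V(\omega_t)-l_i)\,dt\}$.

**Lemma 3.1.** *Theorem 2.1 remains true with (c′) in place of (c), provided that (c′) is preceded by an extra step which continues with probability $\rho(x,y)$ and otherwise fails.*

PROOF. Given $(x,y)$, step (c′) is passed with probability
$$
\sum_i\frac{e^{-T(l_i-l)}}{\rho(x,y)}\,E^{x,y}\left[\mathbf 1_{\mathcal Q_i}\,e^{-\int_0^T(V(\omega_t)-l_i)\,dt}\right]
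=\frac{E^{x,y}\left[e^{-\int_0^T\phi(\omega_t)\,dt}\right]}{\rho(x,y)}.\tag{3}
$$
Multiplying by $\rho(x,y)$ gives the probability of passing step (c). □

**Remark 2.** The extra step can be simulated by drawing an independent, unweighted layer $I$ and continuing with probability $e^{-T(l_I-l)}$. It is absent from Dai's manuscript, where the denominator of his equation (23) is treated as a constant in his equation (24). This is harmless when the end points are fixed, but here they are random. Appendix A shows that the output can have the wrong distribution if the step is omitted.

## 4. The general case $f\propto\prod_{j=1}^{\iota}g_j$

Dai's Algorithms 4 and 5 draw $y$ from $g_\iota$ and test it independently against each of $g_1,\dots,g_{\iota-1}$. They output $y$ if every test is passed, and otherwise start again. The two algorithms differ only in the order in which the steps of the tests are carried out.

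**Theorem 4.1.** *Let $g_1,\dots,g_\iota$ be probability densities on $\mathbf R^q$, and suppose that $g_1,\dots,g_{\iota-1}$ satisfy Conditions 2.1 and 2.2. For every $T>0$, both algorithms stop almost surely, and their output has density proportional to $\prod_{j=1}^\iota g_j$.*

PROOF. Let $c_j$ be the constant of Lemma 2.2 for $g_j$. Given $y$, all the tests are passed with probability $\prod_{j<\iota}c_jg_j(y)$. The proof of Theorem 2.1 applies with this function in place of $c\,g_1(y)$. □

**Remark 3.** If all $\iota$ factors satisfy the two conditions, Lemma 2.2 also proves the exactness of Monte Carlo fusion (Dai et al., 2019, Algorithm 1). That algorithm draws each $x_j$ from $g_j$, and then $y$ from $N(\bar x,(T/\iota)I_q)$, where $\bar x$ is the mean of the $x_j$. It continues with probability $\exp\{-\sum_j\|x_j-\bar x\|^2/(2T)\}$, and then applies step (c) to each pair $(x_j,y)$. Since
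$$
\sum_j\|x_j-\bar x\|^2+\iota\|y-\bar x\|^2=\sum_j\|x_j-y\|^2,
$$
the density of an accepted $y$ is proportional to a product of $\iota$ integrals of the form (2), and hence to $\prod_jg_j(y)$.

## 5. Discussion

The proof also explains why the sampler works. The bridge test is a coin which shows heads with probability $c\,g_1(y)$. In particular $g_1\le1/c$, and Algorithm 1 is an ordinary rejection sampler for $g_1g_2$ with hat function $g_2/c$. Condition 2.2 supplies this hat function implicitly. The practical gain is that the coin needs only draws from $g_1$, the derivatives of $\log g_1$ and the bound $l$, and never the normalising constant of $g_1$.

We have kept Dai's assumptions that $g_1$ is positive and $C^2$. Factors which vanish somewhere, or which are only piecewise smooth, are not covered by our proof.

## Appendix A. The extra step in Lemma 3.1 cannot be omitted

Take $q=1$ and $0<T<1$. Let $g_1$ be the standard normal density and let $g_2$ be any positive density. Then $V(x)=(x^2-1)/2$, and we take $l=-1/2$.

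We use Dai's layers, defined by a positive sequence $a_i\uparrow\infty$. Up to a null set, $\mathcal Q_1\cup\dots\cup\mathcal Q_i$ is the event that the path stays in
$$
J_i=[x\wedge y-a_i,\ x\vee y+a_i].
$$
Let $l_i$ be the minimum of $V$ on $J_i$.

Let $\tilde p(y)$ be the probability of passing (a), (b) and (c′) without the extra step. The output then has density proportional to $g_2\tilde p$, so exactness would require $\tilde p/g_1$ to be constant almost everywhere. We show instead that $\tilde p(y)/g_1(y)\to\infty$ as $y\to\infty$.

Let $\mu_y$ be the measure whose density in $x$ is the integrand of (2) divided by $c\,g_1(y)$. It is a probability measure by Lemma 2.2, and (3) gives
$$
\frac{\tilde p(y)}{c\,g_1(y)}=\int\frac{\mu_y(dx)}{\rho(x,y)}.\tag{4}
$$
For fixed $R$ and $y>R$,
$$
\mu_y\big((-\infty,R]\big)\le\frac{e^{-(y-R)^2/(2T)}}{c\,g_1(y)},
$$
and this tends to $0$ as $y\to\infty$ because $T<1$.

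Next, the $l_i$ are non-increasing in $i$. With $b$ as in (F3), it follows that for every $i$,
$$
\rho(x,y)\le e^{-T(l_i-l)}+P\left(\max_t|b_t|\ge a_i\right).
$$
Given $\varepsilon>0$, choose $i$ so that the last term is at most $\varepsilon/2$. For this $i$ we have $l_i\to\infty$ as $x\wedge y\to\infty$. Hence there is an $R$ such that $\rho(x,y)\le\varepsilon$ whenever $x,y>R$. The lower limit of (4) as $y\to\infty$ is therefore at least $1/\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

## References

Beskos A., Papaspiliopoulos O. and Roberts G. O. (2008). A factorisation of diffusion measure and finite sample path constructions. *Methodology and Computing in Applied Probability*, **10**: 85–104.

Beskos A., Papaspiliopoulos O., Roberts G. O. and Fearnhead P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society*, B, **68**: 333–382.

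Chan R. S. Y., Pollock M., Johansen A. M. and Roberts G. O. (2023). Divide-and-conquer fusion. *Journal of Machine Learning Research*, **24**(193): 1–82.

Dacunha-Castelle D. and Florens-Zmirou D. (1986). Estimation of the coefficients of a diffusion from discrete observations. *Stochastics*, **19**: 263–284.

Dai H. (2014). Exact simulation for diffusion bridges: an adaptive approach. *Journal of Applied Probability*, **51**: 346–358.

Dai H. (2017). A new rejection sampling method without using hat function. *Bernoulli*, **23**(4A): 2434–2465. Manuscript version: *A new rejection sampling method without using hat function and exact simulation for the posterior of finite mixture models*, University of Essex.

Dai H., Pollock M. and Roberts G. O. (2019). Monte Carlo fusion. *Journal of Applied Probability*, **56**: 174–191.

Gilbarg D. and Trudinger N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

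Karatzas I. and Shreve S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

Pagani F., Johansen A. M. and Roberts G. O. (2026). Approximate Bayesian fusion. arXiv:2610.41067.

Pollock M., Fearnhead P., Johansen A. M. and Roberts G. O. (2020). Quasi-stationary Monte Carlo and the ScaLE algorithm. *Journal of the Royal Statistical Society*, B, **82**: 1167–1221.

Wang A. Q., Kolb M., Roberts G. O. and Steinsaltz D. (2019). Theoretical properties of quasi-stationary Monte Carlo methods. *The Annals of Applied Probability*, **29**: 434–457.
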